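# Non-negative Linear Models Are Nearly Sums of Squares, in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PSD models of Marteau-Ferey, Bach and Rudi are non-negative by construction and, like linear models, lead to convex problems and closed-form integrals. It has not been known how much expressive power this guarantee costs in high dimension. Existing approximation bounds assume that the target is already a sum of smooth squares, and exact representations can have exponential size. We prove that for probability densities, at any fixed accuracy in total variation, the cost is at most quasi-polynomial. Every density that is a linear combination of $r$ product densities, with coefficients of total size $B$, is $\varepsilon$-close to a weighted sum of $r$ squares of functions of interaction order $\mathrm{poly}(\log(rB),1/\varepsilon)$. This order is independent of the dimension, and nothing is assumed about smoothness or zeros. For the Gaussian kernel we obtain a PSD model with $r^{\mathrm{poly}(\log(rB),1/\varepsilon)}$ base points, whereas mixtures can need exponentially many components. We deduce a quasi-polynomial time algorithm for learning signed mixtures of unit-covariance Gaussians with unknown centers.

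## 1 Introduction

Marteau-Ferey, Bach and Rudi [1] proposed to represent a non-negative function as $\phi(x)^\top A\phi(x)$ with $A\succeq0$. Their aim was to obtain non-negativity while keeping the advantages of linear models. They proved that this *PSD model* preserves convexity, is universal, has a representer theorem, and can be integrated exactly.

Universality says nothing about size. Suppose that a small linear model contains a function that happens to be non-negative. Does a small PSD model contain it too? For exact representation the answer is no [3, 4]. The available positive results [2] need a sum-of-squares assumption, and their bounds grow exponentially with the dimension.

We study this question for densities, the prototypical application of [1], where the natural error is the $L^1$ distance. Our results are as follows.

- For every linear model built from product densities, we construct one weighted sum-of-squares model that approximates all its densities of a given norm (Theorem 1). Its size is quasi-polynomial for categorical variables, for the usual tensor product kernels and for the Abel kernel (Corollary 1).
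- For the Gaussian kernel, the approximant has exactly the form given by the representer theorem of [1], and the number of base points is independent of the dimension (Theorem 2). Mixtures admit no comparable bound (Proposition 1).
- We show that a density which is a signed combination of $r$ unit-covariance Gaussians can be learned in quasi-polynomial time at any fixed accuracy. No separation or non-degeneracy of the unknown centers is needed (Theorem 3).

## 2 Background

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ carry a product of $\sigma$-finite measures. A *density* is a non-negative function with integral one. A *product density* has the form $\nu(x)=\prod_k\nu_k(x_k)$, where each $\nu_k$ is a density.

**Linear models.** Given a dictionary of product densities $\nu_1,\dots,\nu_r$ and a number $B\ge1$, let
$$\mathcal L_B=\Big\{\sum_{i=1}^r a_i\nu_i\ :\ \sum_{i=1}^r|a_i|\le B\Big\}.$$
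The main example is a kernel expansion with a normalized, non-negative tensor product kernel. Densities in $\mathcal L_B$ are also called negative or subtractive mixtures [6, 8]. Such a density can be $B$ times smaller than the terms that produce it.

### 2.1 Models that are non-negative by construction

**Mixtures.** One can require $a_i\ge0$, which gives the non-negative coefficients model of [1]. This can be exponentially costly, even if the dictionary is chosen afresh. We write $\gamma_c$ for the density of $\mathcal N(c,I)$.

**Proposition 1 (Mixtures need exponential size).** *For every $\varepsilon\in(0,1)$ there are $r,B$ such that the following holds for all large $d$. Some density $\sum_{i\le r}a_i\gamma_{c_i}$ on $\mathbb R^d$, with $\sum|a_i|\le B$, has $L^1$ distance at least $2-\varepsilon$ from every mixture of at most $e^{d/20}$ product densities.*

The proof is in Appendix B.6.

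**PSD models.** A feature map $\phi:\mathcal X\to\mathbb R^N$ defines the model of size $N$
$$f_A(x)=\phi(x)^\top A\phi(x),\qquad A\succeq0.$$
We say that the model has *product features* if every coordinate of $\phi$ is a product of univariate functions. All integrals and marginals of $f_A$ then reduce to univariate integrals. Some such restriction is necessary, since otherwise the single feature $\sqrt f$ would represent $f$.

**Example 1 (Exact representation needs exponential size).** Lee, Raghavendra and Steurer [4] consider the non-negative quadratic $p(z)=(\sum_{k\le m}z_k-m/2)^2-1/4$ on $\{0,1\}^m$, for a suitable odd $m\le n$. Their lower bound shows that the matrix
$$(s,x)\in[n]^m\times\{0,1\}^n\ \longmapsto\ p(x_{s_1},\dots,x_{s_m})$$
has positive semidefinite rank $2^{n^{\Omega(1)}}$. After normalization, this function is a density in a linear model with $r,B\le\mathrm{poly}(n)$. A PSD model with $N$ product features has positive semidefinite rank at most $N$. An exact representation therefore needs $N\ge2^{n^{\Omega(1)}}$.

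## 3 Approximation Properties of PSD Models

A function has *degree at most $\lambda$* if it is a sum of functions that each depend on at most $\lambda$ coordinates. On the Boolean cube this is the usual degree, and the phenomenon we study is easiest to see there.

**Proposition 2 (Polynomials on the cube).** *Let $f\ge0$ have degree $D\ge1$ on $\{-1,1\}^d$, with $\mathbb Ef=1$ under the uniform measure. For every $\varepsilon\in(0,1)$ there is $g$ of degree at most $\lceil32D^3/\varepsilon^3\rceil$ with $\mathbb E|f-g^2|\le\varepsilon$.*

The proof is in Appendix B.1. By comparison, an exact sum of squares can need degree $\Omega(d)$ already for $D=2$ [13].

Our main result treats an arbitrary dictionary, whose elements need not be close to any common product measure. Throughout, $\varepsilon\in(0,1)$ and
$$L=\log(erB/\varepsilon),\qquad \lambda=\lceil C L^9/\varepsilon^7\rceil,$$
where $C$ is a sufficiently large absolute constant.

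**Theorem 1 (Linear models are nearly sums of squares).** *Let $\nu_1,\dots,\nu_r$ be product densities on $\mathcal X$. There are product densities $\bar\nu_1,\dots,\bar\nu_r$, depending only on the dictionary, $B$ and $\varepsilon$, with the following property. For every density $f$ there are functions $g_j\in L^2(\bar\nu_j)$ of degree at most $\lambda$ such that*
$$\Big\|f-\sum_{j=1}^r g_j^2\,\bar\nu_j\Big\|_1\le\varepsilon+7\min_{F\in\mathcal L_B}\|f-F\|_1 .$$

The proof is in Appendices B.1–B.3 and has three steps.

1. We divide most of the mass of $f$ into regions. In each region, only dictionary elements near one reference density matter.
2. On each region, we resample a small fraction $u$ of the coordinates from the reference. The result is analytic in $u$, and Markov's inequality for polynomials shows that it barely changes when $u$ is inverse polylogarithmic. This is why cancellations of size $B$ cost only powers of $\log B$.
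3. Entropy can decrease only by a limited amount during the resampling. This forces the square root of the resampled density to be concentrated on low degrees.

The references do not depend on $f$, so the theorem yields a single convex model for the whole class.

**Corollary 1 (Size of the model).** *In each case below there is a PSD model with $N$ product features that approximates every density in $\mathcal L_B$ to within $\varepsilon$ in $L^1$.*

*(a) If each $\mathcal X_k$ has at most $q$ points, then $N\le r(dq)^\lambda$.*

*(b) Let $\mathcal X=\mathbb R^d$, and let $\omega$ be a Lipschitz density on $\mathbb R$ with a finite moment of some positive order. If every factor of every $\nu_i$ is a shifted and rescaled copy of $\omega$, then $N\le(2drB/\varepsilon)^{C_\omega\lambda}$, where $C_\omega$ depends only on $\omega$.*

*(c) If the dictionary consists instead of Abel densities $\nu_i(x)\propto e^{-\|x-c_i\|/\sigma_i}$ on $\mathbb R^d$, then $N\le\exp\big((\log(edrB)/\varepsilon+1)^{O(1)}\big)$.*

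Part (b) covers Gaussian, Laplace and Cauchy factors, with arbitrary locations and bandwidths. For the Gaussian kernel of fixed bandwidth we can remove the dependence on $d$ and use kernel sections as features. Let $k(x,y)=e^{-\|x-y\|^2/4}$, so that $k(\cdot,c)^2$ is proportional to $\gamma_c$.

**Theorem 2 (Gaussian kernel).** *For every $d$ and all $c_1,\dots,c_r\in\mathbb R^d$, there are points $y_1,\dots,y_N$, with $N\le r^{\lambda+1}$, such that the following holds. For every density $f=\sum_ia_i\gamma_{c_i}$ with $\sum_i|a_i|\le B$, there is $A\succeq0$ with*
$$\Big\|f-\sum_{l,l'=1}^N A_{ll'}\,k(\cdot,y_l)\,k(\cdot,y_{l'})\Big\|_1\le\varepsilon .$$

Both results are proved in Appendix B.4.

## 4 Extension: Learning with Unknown Centers

Maximum likelihood over the densities of a PSD model is a convex problem. It also tolerates the misspecification left by the results above.

**Proposition 3 (Maximum likelihood).** *Let $\mathcal P$ be the set of densities in a PSD model with $N$ square-integrable features. Let $f$ be a density under which $\phi\ne0$ almost surely, and let $\eta=\min_{p\in\mathcal P}\|f-p\|_1$. Suppose that $\hat f\in\mathcal P$ maximizes the average log-likelihood of $n$ independent samples from $f$, up to an additive error $n^{-1/2}$. Then, with probability at least $0.99$,*
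$$\|\hat f-f\|_1\le\eta+2\sqrt\eta+O\big((N^2/n)^{1/4}\big).$$

Together with Section 3, this gives an estimator when the dictionary is known. For the Gaussian kernel it is enough to know the centers up to a polylogarithmic distance, and such estimates can be computed from the data.

**Theorem 3 (Learning signed Gaussian mixtures).** *There is an algorithm that receives $d,r,B,\varepsilon$ and independent samples from a density $f=\sum_{i\le r}a_i\gamma_{c_i}$ on $\mathbb R^d$, where $\sum|a_i|\le B$ and the $a_i,c_i$ are unknown. With probability at least $0.9$ it returns a density $\hat f$, given as a PSD model, with $\|\hat f-f\|_1\le\varepsilon$. The number of samples and of real arithmetic operations is at most*
$$\exp\big((\log(edrB)/\varepsilon+1)^{O(1)}\big).$$

The features of $\hat f$ are monomials times Gaussians. The output is therefore non-negative everywhere, exactly normalized, and has closed-form marginals. The proofs are in Appendix B.5.

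**Remark 1 (Limitations).** The exponents are large and have not been optimized. The bounds are quasi-polynomial when $\varepsilon$ is constant or inverse polylogarithmic, but not when it is inverse polynomial. We do not know whether polynomial size suffices for constant $\varepsilon$. We also do not know whether the dependence on $B$ or the product structure can be removed. In particular, Gaussians with arbitrary non-diagonal covariances are not covered.

## A Notation and basic definitions

The proofs treat two settings at once. Each has a class of *admissible* densities and a distance $\Delta$ between them. Each admissible reference $\nu$ also defines Markov operators $P_u$, for $0\le u\le1$. These act on $L^1(\mathcal X)$, preserve positivity and integrals, and are contractions.

**(P) Product setting.** The admissible densities are the product densities, and
$$\Delta(\mu,\nu)^2=\sum_k\|\sqrt{\mu_k}-\sqrt{\nu_k}\|_2^2 .$$
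Each summand is convex in $\mu_k$ and in $\nu_k$. The operator $P_u$ redraws each coordinate from $\nu_k$, independently and with probability $u$. For admissible $\mu$,
$$P_u\mu=\bigotimes_k\big((1-u)\mu_k+u\nu_k\big).$$
Degree is defined as in Section 3.

**(G) Gaussian setting.** The admissible densities are the $\gamma_c$, and $\Delta(\gamma_b,\gamma_c)=\|b-c\|$. For $\nu=\gamma_c$, the operator $P_u$ moves $x$ to
$$c+(1-u)(x-c)+\sqrt{1-(1-u)^2}\,\xi,\qquad \xi\sim\gamma_0 .$$
Thus $P_u\gamma_b=\gamma_{(1-u)b+uc}$. Degree means polynomial degree.

In both settings $L^2(\nu)$ is an orthogonal sum $\bigoplus_nH_n$, where $H_0\oplus\dots\oplus H_\lambda$ consists of functions of degree at most $\lambda$. These are the Efron–Stein and Hermite decompositions [14, Ch. 8 and 11]. For $u=1-e^{-t}$ we have $P_u(h\nu)=(T_th)\nu$, where $T_t$ is multiplication by $e^{-nt}$ on $H_n$. The Dirichlet form is $\mathcal E(g)=\sum_nn\|g_n\|_{L^2(\nu)}^2$, where $g_n$ is the component of $g$ in $H_n$.

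We abbreviate $\Delta(\nu_i,\nu_l)$ to $\Delta(i,l)$, and $\int_E\mu$ to $\mu(E)$. We fix
$$\tau=\frac{\varepsilon}{26},\qquad\delta=\frac{\tau}{3rB},\qquad\rho=32\sqrt{\log(r/\delta)},$$
$$R_0=\frac{8\rho}{\tau}\log\frac r\tau,\qquad R_*=2(R_0+3\rho).$$
Then $\rho=O(\sqrt L)$ and $R_*=O(L^{3/2}/\varepsilon)$.

## B Proofs

### B.1 Square roots after resampling, and proof of Proposition 2

**Lemma 1.** *Let $h\ge0$ be bounded, with $m=\int h\nu>0$, and put $\mathrm{Ent}(h)=\int h\log(h/m)\,\nu$. For every $s\in(0,1]$ and integer $n\ge1$, there are $u\in[0,s]$ and $g$ of degree at most $n$ with*
$$\|g^2\nu-P_u(h\nu)\|_1^2\le\frac{m\,\mathrm{Ent}(h)}{sn}.$$

*Proof.* For $t>0$, the function $h_t=T_th$ is positive and bounded, and
$$-\frac d{dt}\mathrm{Ent}(h_t)=\mathcal E(h_t,\log h_t)\ge4\,\mathcal E(\sqrt{h_t}).$$
In (G) this is de Bruijn's identity, and equality holds [21, Ch. 5]. In (P) we have
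$$\mathcal E(a,b)=\tfrac12\sum_k\mathbb E\,[(a(x)-a(x^k))(b(x)-b(x^k))],$$
where $x\sim\nu$ and $x^k$ is $x$ with coordinate $k$ redrawn. The inequality then follows from $(y-y')(\log y-\log y')\ge4(\sqrt y-\sqrt{y'})^2$.

Since $0\le\mathrm{Ent}(h_t)\le\mathrm{Ent}(h)$, some $t\in(0,s]$ has $\mathcal E(\sqrt{h_t})\le\mathrm{Ent}(h)/(4s)$. Let $g$ be the projection of $\sqrt{h_t}$ onto degrees at most $n$. In $L^2(\nu)$,
$$\|g-\sqrt{h_t}\|^2\le\frac{\mathrm{Ent}(h)}{4sn},\qquad\|g+\sqrt{h_t}\|^2\le4m.$$
The Cauchy–Schwarz inequality gives the claim with $u=1-e^{-t}\le s$. ∎

We use Markov's inequality in the following form. If $Q$ is a polynomial of degree at most $D$ with coefficients in a real normed space, then for $0\le u\le u_0$,
$$\|Q(u)-Q(0)\|\le\frac{2D^2u}{u_0}\max_{[0,u_0]}\|Q\|. \tag{1}$$
This follows from the scalar inequality by applying linear functionals of norm one.

*Proof of Proposition 2.* Let $\nu$ be uniform. Then $P_u(f\nu)$ is a polynomial in $u$ of degree at most $D$, and its $L^1$ norm is one on $[0,1]$. By (1), it is within $\varepsilon/2$ of $f\nu$ for $u\le s:=\varepsilon/(4D^2)$.

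Polynomials of degree $D$ on the cube satisfy $(\mathbb Ef^2)^{1/2}\le e^D\,\mathbb E|f|$ [14, Thm. 9.22]. Jensen's inequality therefore gives $\mathrm{Ent}(f)\le\log\mathbb Ef^2\le2D$. With $n=\lceil32D^3/\varepsilon^3\rceil$, the error in Lemma 1 is at most $\varepsilon/2$. ∎

### B.2 Geometry of the dictionary

The first lemma locates a dictionary element from a single sample.

**Lemma 2.** *There is a measurable map $\iota:\mathcal X\to[r]$ such that, for every $i$ and every admissible $\mu$ with $\Delta(\mu,\nu_i)\le1$,*
$$\mu\{x:\Delta(\iota(x),i)>\rho\}\le\delta.$$

*Proof.* We have $\rho\ge10$ and $re^{-\rho^2/1024}=\delta$.

In (G), let $\iota(x)$ be the index of a nearest center. A center at distance more than $\rho$ from $c_i$ is at least as close to $x$ as $c_i$ with probability at most $e^{-(\rho/2-1)^2/2}\le e^{-\rho^2/1024}$. A union bound concludes.

In (P), with the convention $0/0=0$, define
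$$W_{il}(x)=\sum_k\psi_k(x_k),\qquad\psi_k=\frac{\sqrt{\nu_{lk}}-\sqrt{\nu_{ik}}}{\sqrt{\nu_{lk}}+\sqrt{\nu_{ik}}}\in[-1,1].$$
The *score* of $i$ at $x$ is $\max\{\Delta(i,l):W_{il}(x)\ge0\}$. Let $\iota(x)$ be the first index of minimal score. Since $W_{li}=-W_{il}$, the distance between two indices is at most the larger of their scores. Hence $\Delta(\iota(x),i)$ is at most the score of $i$. It suffices to show that $\mu\{W_{il}\ge0\}\le e^{-\rho^2/1024}$ whenever $\Delta(i,l)>\rho$.

Fix $k$ and write $a=\sqrt{\nu_{ik}}$, $b=\sqrt{\nu_{lk}}$, $p=\sqrt{\mu_k}$ and $v=(a+b)/2$. Put $\alpha=\|p-a\|_2$ and $\beta=\|p-b\|_2$. Then $\psi_kv=(b-a)/2$ and $\|p-v\|_2\le(\alpha+\beta)/2$. From $p^2=(p-v)^2+v(2p-v)$ we obtain
$$\int\psi_kp^2\le\frac{(\alpha+\beta)^2}4+\frac{\alpha^2-\beta^2}2\le\frac54\alpha^2-\frac18\beta^2 .$$
Also $\|\psi_kp\|_2\le\|p-v\|_2+\|b-a\|_2/2\le\alpha+\beta$, so $\int\psi_k^2p^2\le2\alpha^2+2\beta^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$ gives
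$$\int e^{\psi_k/32}\mu_k\le\exp\frac{21\alpha^2-\beta^2}{512}.$$
We multiply over $k$ and use $\Delta(\mu,\nu_i)\le1$ and $\Delta(\mu,\nu_l)\ge\rho-1$. This yields
$$\mu\{W_{il}\ge0\}\le\exp\frac{21-(\rho-1)^2}{512}\le e^{-\rho^2/1024}.\qquad∎$$

**Lemma 3.** *Let $\mu,\nu$ be admissible, with $\Delta(\mu,\nu)\le R$ and $R\ge1$. In (P), assume also that $\mu_k\le r\nu_k$ for all $k$. Let $P_u$ have reference $\nu$, and put*
$$u_0=\frac1{12R^2},\qquad\log M_0=\log(er)\,\big(9R^2+\log(1/\delta)\big).$$

*(i) For $0\le u\le u_0$, the density $P_u\mu$ is admissible and $\Delta(P_u\mu,\mu)\le1$.*

*(ii) The map $u\mapsto P_u\mu$ extends to an entire function with values in complex $L^1$. Its norm is at most $e$ on the disc $|z|\le2u_0$.*

*(iii) We have $\mu\{\mu>M_0\nu\}\le\delta$.*

*Proof.* In (G), the center moves by at most $uR$, which gives (i). For complex $z$, the formula for $\gamma_{(1-z)b+zc}$ defines an entire function of norm $\exp((\operatorname{Im}z)^2\|b-c\|^2/2)$, which gives (ii). Finally $\int\mu^2/\nu\le e^{R^2}$, which gives (iii).

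In (P), convexity gives $\Delta(P_u\mu,\mu)^2\le uR^2$, proving (i).

For (ii), the map is a polynomial. Let $|z|\le1$ and $w=\mu_k+z(\nu_k-\mu_k)$. The inequality $|1+y|\le1+\operatorname{Re}y+\min(|y|^2/2,\,2|y|)$ gives
$$|w|-\operatorname{Re}w\le\min\Big(\frac{|z|^2(\nu_k-\mu_k)^2}{2\mu_k},\ 2|z|\,|\nu_k-\mu_k|\Big)\le6|z|\,(\sqrt{\nu_k}-\sqrt{\mu_k})^2 .$$
Here we use the first bound where $\nu_k\le4\mu_k$ and $\mu_k>0$, and the second elsewhere. We have $\int w=1$, and the $L^1$ norm is multiplicative on tensor products. Therefore $\|P_z\mu\|_1\le e^{6|z|R^2}$.

For (iii), put $t=1/\log(er)\le1$. For $0\le y\le r$,
$$y^{1+t}-1-(1+t)(y-1)\le9(\sqrt y-1)^2 .$$
Indeed, for $y\le4$ the bound $y^t\le1+t(y-1)$ shows that the left side is at most $(y-1)^2$. For $4\le y\le r$ it is at most $(e-1)y\le8(\sqrt y-1)^2$. Take $y=\mu_k/\nu_k$, integrate against $\nu_k$, and multiply over $k$. This gives $\int(\mu/\nu)^t\mu\le e^{9R^2}=\delta M_0^t$, which implies (iii). ∎

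**Lemma 4.** *For every probability measure $w$ on $[r]$ there are subsets of $[r]$, called clusters, with the following properties.*

*(i) Each cluster has mass at least $\tau/r$ and lies within distance $R_0$ of one of its elements, called its center.*

*(ii) Distinct clusters are at distance more than $4\rho$.*

*(iii) The clusters have total mass at least $1-2\tau$.*

*Proof.* Start with $U=\{i:w_i\ge\tau/r\}$, which discards mass at most $\tau$. While $U$ is non-empty, choose $j\in U$ and let $U_t=\{i\in U:\Delta(i,j)\le4\rho t\}$. Take the least integer $t\ge0$ with $w(U_{t+1})\le(1+\tau)w(U_t)$. Then $(1+\tau)^t\tau/r\le1$, so $4\rho t\le R_0$.

Declare $U_t$ a cluster with center $j$, and remove $U_{t+1}$ from $U$. Every remaining index is at distance more than $4\rho$ from this cluster. The discarded shells $U_{t+1}\setminus U_t$ have total mass at most $\tau$. ∎

### B.3 Proof of Theorem 1

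Fix a density $f$ and a function $F=\sum_ia_i\nu_i\in\mathcal L_B$. Apply Lemma 4 with $w_i=f\{\iota=i\}$. For a cluster $S$, define
$$E=\{x:\iota(x)\in S\},\qquad E^+=\{x:\Delta(\iota(x),S)\le2\rho\},\qquad J=\{i:\Delta(i,S)\le3\rho\},$$
$$m=f(E)\ge\tau/r,\qquad\beta=f(E^+\setminus E)+\int_{E^+}|f-F|+3B\delta .$$

**Lemma 5 (One cluster).** *Let $R\ge\rho$. Suppose that the hypotheses of Lemma 3 hold for a reference $\nu$ and every $\mu=\nu_i$ with $i\in J$. Then there is $g$ of degree $O(R^4L^3/\varepsilon^3)$ with*
$$\|g^2\nu-f1_E\|_1\le3\tau m+7\beta .$$

*Proof.* Write $f_E=f1_E$ and $F_J=\sum_{i\in J}a_i\nu_i$.

**Step 1: localization.** We claim that
$$\|1_E\,P_u(F_J-f_E)\|_1\le\beta-B\delta\qquad(0\le u\le u_0). \tag{2}$$
Decompose
$$F_J-f_E=F_J1_{\mathcal X\setminus E^+}+(F_J-F)1_{E^+}+(F-f)1_{E^+}+f1_{E^+\setminus E}.$$

For $i\in J$, draw $x\sim\nu_i$ and obtain $y$ from $x$ by $P_u$. By Lemmas 2 and 3(i), both $\iota(x)$ and $\iota(y)$ are within $\rho$ of $i$, except with probability $2\delta$. When they are, $y\in E$ implies $x\in E^+$. The first term thus contributes at most $2\delta\sum_{i\in J}|a_i|$.

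For $i\notin J$, Lemma 2 gives $\nu_i(E^+)\le\delta$. The second term thus contributes at most $\delta\sum_{i\notin J}|a_i|$. The last two terms contribute at most their norms. This proves (2).

**Step 2: stability under resampling.** By Lemma 3(ii), the entire function $z\mapsto1_EP_zF_J$ has norm at most $eB$ on $|z|\le2u_0$. Let $Q$ be its Taylor polynomial of degree $D=\lceil\log_2(e/\delta)\rceil$. By Cauchy's estimates, the remainder on $[0,u_0]$ has norm at most $eB2^{-D}\le B\delta$. Together with (2), this gives
$$\|Q(u)-1_EP_uf_E\|_1\le\beta,\qquad\|Q(u)\|_1\le m+\beta\qquad(0\le u\le u_0).$$
On the real interval, $Q$ is therefore controlled by the local mass $m$ instead of by $B$.

Put $s=\tau u_0/(2D^2)$. For $0\le u\le s$, inequality (1) gives $\|Q(u)-Q(0)\|_1\le\tau(m+\beta)$, and hence
$$\|1_EP_uf_E-f_E\|_1\le\tau m+3\beta .$$
The function $P_uf_E$ is non-negative and has integral $m$, so its mass outside $E$ obeys the same bound. Therefore
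$$\|P_uf_E-f_E\|_1\le2\tau m+6\beta\qquad(0\le u\le s). \tag{3}$$

**Step 3: the square root.** Put $M=BM_0\ge e$, and write $\min(f_E,M\nu)=h\nu$ with $0\le h\le M$. Pointwise,
$$(f_E-M\nu)_+\le1_E|f_E-F_J|+\sum_{i\in J}|a_i|\,(\nu_i-M_0\nu)_+ .$$
By (2) at $u=0$ and Lemma 3(iii),
$$\|f_E-h\nu\|_1\le\beta. \tag{4}$$

Let $m'=\int h\nu\le m$. If $m'=0$, take $g=0$. Otherwise, since $y^2\log(M/y)$ increases on $(0,1]$,
$$m'\,\mathrm{Ent}(h)\le m'^2\log(M/m')\le m^2H,\qquad H:=\log(Mr/\tau).$$
Apply Lemma 1 with $n=\lceil H/(s\tau^2)\rceil$. It gives $u\le s$ and $g$ of degree at most $n$ with $\|g^2\nu-P_u(h\nu)\|_1\le\tau m$. Combining this with (3), (4) and the contractivity of $P_u$ proves the error bound.

Finally, $H=O(LR^2)$ and $1/s=O(R^2L^2/\varepsilon)$, so $n=O(R^4L^3/\varepsilon^3)$. ∎

*Proof of Theorem 1.* For $j\in[r]$, let $K_j=\{i:\Delta(i,j)\le R_0+3\rho\}$. This set has diameter at most $R_*$. Define
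$$\bar\nu_j=\bigotimes_k\Big(\frac1{|K_j|}\sum_{i\in K_j}\nu_{ik}\Big),$$
which does not depend on $f$. For $i\in K_j$ we have $\nu_{ik}\le r\bar\nu_{jk}$, and convexity gives $\Delta(\nu_i,\bar\nu_j)\le R_*$.

A cluster with center $j$ has $J\subseteq K_j$. Lemma 5, with $\nu=\bar\nu_j$ and $R=R_*$, gives a function $g_j$ of degree $O(L^9/\varepsilon^7)$. Set $g_j=0$ if $j$ is not a center.

By Lemma 4(ii), the sets $E^+$ of different clusters are disjoint. By Lemma 4(iii), the mass of $f$ outside the sets $E$ is at most $2\tau$. Summing over the clusters,
$$\sum\beta\le2\tau+\|f-F\|_1+3rB\delta=3\tau+\|f-F\|_1 .$$
The total error is therefore at most
$$2\tau+3\tau+7\big(3\tau+\|f-F\|_1\big)=\varepsilon+7\|f-F\|_1 . \tag{5}$$
Choosing $F$ nearest to $f$ completes the proof. ∎

The calculation (5) holds in both settings, for any choice of references to which Lemma 5 applies.

### B.4 Proofs of Corollary 1 and Theorem 2

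*Proof of Corollary 1.* **(a)** The functions of degree at most $\lambda$ are spanned by the indicators that prescribe the values of $\min(\lambda,d)$ coordinates. There are at most $(dq)^\lambda$ of these. Their products with $\sqrt{\bar\nu_1},\dots,\sqrt{\bar\nu_r}$ are product features, and each $g_j\sqrt{\bar\nu_j}$ lies in their span. Hence $\sum_jg_j^2\bar\nu_j=f_A$ for some $A\succeq0$.

**(b)** Put $\eta=\varepsilon/34$. By truncating $\omega$ and using a uniform mesh, we approximate it within $\eta/(Bd)$ by a compactly supported step density with $q_0\le(2Bd/\eta)^{O_\omega(1)}$ pieces. Making this replacement in every factor changes each $\nu_i$ by at most $\eta/B$. A density $f\in\mathcal L_B$ becomes a step function $F'$ with $\int F'=1$ and $\|f-F'\|_1\le\eta$.

The negative part of $F'$ has mass at most $\eta$. The density $f'=F'_+/\int F'_+$ is therefore within $2\eta$ of $F'$, and within $3\eta$ of $f$. The breakpoints divide each axis into at most $q=r(q_0+1)$ bounded intervals. Apply Theorem 1 to $f'$ on this finite grid, with accuracy $\varepsilon/2$, and count features as in (a). The total error is at most $\varepsilon/2+14\eta+3\eta=\varepsilon$.

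**(c)** We have
$$e^{-\|x\|}=\int_0^\infty(2\pi t)^{-1/2}e^{-t/2}e^{-\|x\|^2/(2t)}\,dt .$$
Thus the Abel density is a mixture of the laws $\mathcal N(0,tI)$, with $t\sim\chi^2_{d+1}$. The variable $t$ lies in $[\theta,(d+1)/\theta]$ except with probability $O(\theta)$. By Pinsker's inequality, rounding $\log t$ to a mesh of size $\theta/\sqrt d$ changes each of these Gaussians by $O(\theta)$ in $L^1$.

Take $\theta$ to be a small multiple of $\eta/B$. Each $\nu_i$ is then within $\eta/(2B)$ of a mixture of $\mathrm{poly}(dB/\varepsilon)$ isotropic Gaussians. Replace these by step densities, with a further error $\eta/(2B)$. This produces a function $F'$ as in (b), over a polynomially larger dictionary and with the same $B$. The rest of the proof of (b) applies. ∎

*Proof of Theorem 2.* The case $r=1$ is trivial. Otherwise, after a rigid motion, the centers lie in $\mathbb R^{d'}\times\{0\}$ with $d'\le r-1$. We choose the base points in the same subspace. Then $f$ and all the products $k(\cdot,y_l)k(\cdot,y_{l'})$ share the same Gaussian factor in the other coordinates, so we may assume $d=d'$.

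Work in (G) with accuracy $\varepsilon/2$. For a cluster with center $j$, apply Lemma 5 with $\nu=\gamma_{c_j}$ and $R=R_*$. By (5), there are polynomials $g_j$ of degree at most $\lambda$ with
$$\Big\|f-\sum_j\big(g_j\sqrt{\gamma_{c_j}}\big)^2\Big\|_1\le\varepsilon/2 .$$
In particular, each $g_j\sqrt{\gamma_{c_j}}$ has $L^2$ norm at most $\sqrt2$.

The function $g_j\sqrt{\gamma_{c_j}}$ lies in the span of the derivatives $\partial_y^\alpha k(\cdot,y)|_{y=c_j}$ with $|\alpha|\le\lambda$. As $\theta\to0$, these derivatives are $L^2$ limits of finite differences supported on
$$\{c_j+\theta\alpha:\alpha\in\mathbb N^{d'},\ |\alpha|\le\lambda\}.$$
This set has $\binom{d'+\lambda}{\lambda}\le r^\lambda$ points. The convergence is uniform on bounded subsets of the finite-dimensional span, and $\|a^2-b^2\|_1\le\|a-b\|_2\|a+b\|_2$. One sufficiently small $\theta$ therefore adds an error of at most $\varepsilon/2$ for every $f$. ∎

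### B.5 Proofs of Proposition 3 and Theorem 3

*Proof of Proposition 3.* Let $p\in\mathcal P$ be nearest to $f$. Put $\psi=p/(p+\hat f)$, with $0/0=0$, and write $\mathbb E_n$ for the sample average. The density proportional to $\|\phi\|^2$ is positive at all samples, so $\hat f$ is too. Since $(p+\hat f)/2\in\mathcal P$ and $\log y\ge1-1/y$,
$$n^{-1/2}\ge\mathbb E_n\log\frac{p+\hat f}{2\hat f}\ge2\,\mathbb E_n\psi-1 .$$

Each set $\{\psi>t\}=\{(1-t)p-t\hat f>0\}$ is the positivity set of a function in a fixed vector space of dimension at most $N^2$. These sets have VC dimension at most $N^2$. With probability at least $0.99$, their empirical and true probabilities differ by $O(N/\sqrt n)$, uniformly. Integrating over $t\in[0,1]$ gives
$$\int\psi p\le\int\psi f+\frac\eta2\le\frac12+\frac\eta2+O(N/\sqrt n).$$
On the other hand,
$$\int\psi p-\frac12=\frac14\int\frac{(p-\hat f)^2}{p+\hat f}\ge\frac18\|p-\hat f\|_1^2 .$$
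The triangle inequality concludes. ∎

The proof of Theorem 3 uses two published results.

**Reverse hypercontractivity** (Borell [20]). Let $X,Y$ be standard Gaussian vectors with correlation $(2\kappa+2)^{-1/2}$, where $\kappa>0$. For bounded $h\ge0$, the function $H(Y)=\mathbb E[h(X)\mid Y]$ satisfies
$$(\mathbb EH^{-\kappa})^{-1/\kappa}\ge(\mathbb E\sqrt h)^2 .$$

**List decoding** (Diakonikolas, Kane and Stewart [12], in a weakened form). For $\alpha<1/2$ there are $\ell=(2\log(ed/\alpha))^{O(1)}$, an integer $n_0$ with $100/\alpha\le n_0\le e^{\ell}$, and an algorithm running in time $e^\ell$, with the following guarantee. The input consists of $n_0$ points of $\mathbb R^d$. At least $\alpha n_0$ of them are independent samples from an unknown $\gamma_c$, and the others are arbitrary. With probability at least $2/3$, the algorithm returns a list containing a point within distance $\ell$ of $c$.

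*Proof of Theorem 3.* Work in (G), with the parameters of Appendix A defined for the accuracy $\varepsilon'=\varepsilon^2/100$. Decompose $f=\sum_if_i$, where
$$f_i=f\cdot\frac{|a_i|\gamma_{c_i}}{\sum_l|a_l|\gamma_{c_l}},\qquad0\le f_i\le|a_i|\gamma_{c_i}.$$
Call $i$ *heavy* if $\int f_i\ge w:=\tau/(2r^2)$.

**Step 1: approximate centers.** The density $f$ need not contain any Gaussian as a positive component. We show that adding noise creates one, up to a negligible error, for each heavy index.

Put $\alpha=w^2/(4eB)$, and take $\ell,n_0$ as above. Let $\kappa=\log(100n_0)$. Add independent $\mathcal N(0,(2\kappa+1)I)$ noise to each sample.

Fix a heavy $i$, and let $\gamma'$ be the density of $\mathcal N(c_i,(2\kappa+2)I)$. The function $h=f_i/\gamma_{c_i}$ takes values in $[0,B]$ and has mean at least $w$ under $\gamma_{c_i}$. Hence $(\mathbb E\sqrt h)^2\ge w^2/B$. After the noise is added, $f_i$ becomes $H\gamma'$, where $H$ is the conditional expectation in Borell's inequality, in standardized coordinates. That inequality gives
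$$\gamma'\{H<4\alpha\}\le e^{-\kappa}.$$

The law of a noisy sample therefore contains $\gamma'$ conditioned on $\{H\ge4\alpha\}$ as a mixture component, with weight at least $2\alpha$. With probability at least $0.99$, at least $\alpha n_0$ of $n_0$ samples come from this component. With probability at least $1-n_0e^{-\kappa}=0.99$, they can be coupled to coincide with independent samples from $\gamma'$.

Rescale the samples and run the list decoder. With probability at least $0.6$, we obtain a point within $\Lambda=\ell\sqrt{2\kappa+2}$ of $c_i$. Repeat this $O(\log(er))$ times, and let $\mathcal C$ be the union of the lists. With probability at least $0.99$, every heavy center is within $\Lambda$ of $\mathcal C$. Assume that this holds.

**Step 2: the model.** Consider a cluster from Appendix B.3, with $F=f$. It has $f(E)\ge\tau/r$, whereas
$$\sum_{i\notin J}f_i(E)\le B\delta=\frac{\tau}{3r}.$$
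So $J$ contains a heavy index. Since $J$ has diameter at most $R_*$, some $c\in\mathcal C$ is within $R=R_*+\Lambda$ of every center in $J$.

Apply Lemma 5 with the reference $\gamma_c$, and sum over the clusters as in (5). This shows that $f$ is within $\varepsilon'$ of the PSD model with features
$$x^\zeta\sqrt{\gamma_c(x)},\qquad c\in\mathcal C,\quad\zeta\in\mathbb N^d,\quad|\zeta|\le\lambda',$$
where $\lambda'=O(R^4L^3/\varepsilon'^3)$ depends only on $d,r,B,\varepsilon$. Normalizing the approximant at most doubles its error. The number of features is
$$N\le|\mathcal C|(d+1)^{\lambda'}\le\exp\big((\log(edrB)/\varepsilon+1)^{O(1)}\big).$$

**Step 3: fitting.** The Gram matrix of the features consists of Gaussian moments, so an orthonormal basis of their span can be computed. In this basis, the densities of the model correspond to $\{A\succeq0,\ \operatorname{Tr}A=1\}$.

Draw $n$ fresh samples, where $n$ is a large constant times $N^2/\varepsilon^4$. The average log-likelihood is concave in $A$. An interior-point method maximizes it to accuracy $n^{-1/2}$ in $\mathrm{poly}(n,N)$ operations. Proposition 3, with $\eta\le\varepsilon^2/50$, gives $\|\hat f-f\|_1\le\varepsilon$ with probability at least $0.99$. ∎

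### B.6 Proof of Proposition 1

Let $t(x)=d^{-1/2}\sum_kx_k$ and $Z=\{|t|\le\theta\}$, where $\theta>0$ will be small in terms of $\varepsilon$. Real exponentials span a dense subspace of $L^2$ of the standard Gaussian on $\mathbb R$. We can therefore choose a finite exponential sum $p$, independent of $d$, such that $f=p(t)^2\gamma_0$ is a density with $f(Z)\ge1-\varepsilon/6$.

Expanding the square writes $f$ as a combination of unit-covariance Gaussians, with $r$ and $B$ independent of $d$. On $Z$ we have $f\le C_0\gamma_0$, with $C_0$ also independent of $d$.

Call a product density $\mu$ *regular* if at least $d/2$ of its factors satisfy $\|\sqrt{\mu_k}-\sqrt{\gamma_{0,k}}\|_2\le1/2$. Such a factor gives mass at most $0.9$ to every interval of length one. The Kolmogorov–Rogozin inequality [22, Ch. III] then shows that $\sum_kx_k$ falls in a given interval of length $b\ge1$ with probability $O(b/\sqrt d)$. Hence $\mu(Z)=O(\theta)\le\varepsilon/6$, for small $\theta$ and large $d$.

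If $\mu$ is not regular, then $\int\sqrt{\mu\gamma_0}\le(7/8)^{d/2}$. Using $\min(a,b)\le\sqrt{ab}$, any mixture $g$ of at most $e^{d/20}$ product densities satisfies
$$\int\min(f,g)\le\frac\varepsilon6+\frac\varepsilon6+e^{d/20}\sqrt{C_0}\,(7/8)^{d/2}\le\frac\varepsilon2$$
for large $d$. Thus $\|f-g\|_1=2-2\int\min(f,g)\ge2-\varepsilon$. ∎

## C Relationship to earlier work

**Expressive power.** Rudi and Ciliberto [2] approximate a density in $L^2$ by a Gaussian PSD model with $O(\varepsilon^{-d/\beta}\log^{d/2}(1/\varepsilon))$ base points. They assume that the density is a finite sum of squares of bounded functions of Sobolev smoothness $\beta$. Their theorem addresses high accuracy in a fixed dimension, and ours addresses moderate accuracy in any dimension.

Loconte and coauthors [6, 7] prove exponential separations between monotone, squared and sum-of-squares circuits for exact representation. Proposition 1 is an elementary statement in the same spirit, included for comparison. The obstructions to semidefinite representation in [3, 4, 5] concern exact or worst-case guarantees, and are consistent with Theorem 1.

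**Learning.** The closest work is [9]. It learns ordinary Gaussian mixtures by combining a crude list of reference densities, polynomial approximation of the square root of a density ratio, and convex PSD fitting. Theorem 3 has the same architecture. With positive weights the components can be approximated separately. With signed weights this does not produce a sum of squares, and Lemma 5 takes its place.

Quasi-polynomial algorithms for positive mixtures of spherical Gaussians, with a better dependence on $\varepsilon$ than ours, are given in [10, 11]. The first of these also uses noise stability and local polynomial approximation. Rabusseau and Denis [8] learn negative mixtures by tensor decomposition, under non-degeneracy conditions.

**Tools.** Markov's inequality is applied along the noise parameter in [15, 16]. The selection rule in Lemma 2 is due to Birgé [17], and the test statistic is that of Baraud and Birgé [18]. The robustness of maximum likelihood over convex models, used in Proposition 3, is also known; see [18]. Lemma 4 is the region-growing argument of Awerbuch [19].
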